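# Anchored Adaptive Risk Control: The Exact Price of Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized Adaptive Risk Control (L-ARC) replaces the scalar threshold of Adaptive Risk Control (ARC) by a kernel function, so as to control the risk on the subpopulations that the kernel describes. We ask what this does to all other subpopulations: by what factor can localization increase the $L^p$ deviation of the conditional risk from its target? For L-ARC with a smooth kernel and regularization parameter $\lambda$, the worst-case factor is of order $\lambda^{-|1/2-1/p|}$, which is unbounded unless $p=2$. We then determine the smallest factor compatible with localized guarantees. It does not depend on the kernel, and is an explicit function of $p$ and of the ratio $\chi$ between the largest and smallest slopes of the conditional risk. It equals $2$ for $p=1$, equals $(1+\chi)/(2\sqrt\chi)$ for $p=2$, and tends to $1+\chi$ as $p\to\infty$. A single deterministic scheme, Anchored ARC, attains this factor for all $p$ and $\chi$ at once, while controlling the localized long-term risk at rate $T^{-1/2}$ on every data sequence.

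## 1 Introduction

ARC calibrates a set predictor from online feedback so that its average loss approaches a prescribed level (Gibbs and Candès, 2021; Feldman et al., 2023). An average can conceal poorly served subpopulations. For this reason, Zecchin and Simeone (2024) introduced L-ARC, whose threshold depends on the input, and reported improved fairness in several applications.

Such an improvement is not automatic. Consider a population of four groups with a target miscoverage rate of 10%. In the example of Section 3, ARC converges to miscoverage rates of 8%, 10%, 10% and 12%. With its default kernel and regularization, L-ARC converges to 8%, **100%**, 0% and 12%. The group that is never covered makes up 9% of the population. This paper determines how much of this harm is due to the algorithm, and how much is inherent in localization.

### 1.1 Adaptive Risk Control and Its Localization

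At time $t$, an algorithm observes $X_t\in\mathbb R^d$, selects a threshold $g_t$, and outputs the set $C(X_t,g_t)$, where

$$C(x,v)=\{y\in\mathcal Y: s(x,y)\le v\}$$

for a non-conformity score $s$. It then observes the loss $L_t=\mathcal L(C(X_t,g_t),Y_t)$. The target loss is $\alpha\in(0,1)$.

Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$. L-ARC uses $g_t=f_t(X_t)+c_t$, with $f_1=0$, $c_1=0$, and

$$c_{t+1}=c_t+\eta_t(L_t-\alpha),\qquad f_{t+1}=(1-\lambda\eta_t)f_t+\eta_t(L_t-\alpha)k(X_t,\cdot).\tag{1}$$

Here $\lambda>0$ and $\eta_t=\eta_1t^{-1/2}\le1/\lambda$. ARC is the case $k=0$.

### 1.2 Localized and Conditional Risk

Let $\mathcal G$ be the set of functions $w=f_w+c_w$ with $f_w\in\mathcal H$ and $c_w\in\mathbb R$, and write $\|w\|^2=\|f_w\|_{\mathcal H}^2+c_w^2$. The aim of localization is to make the *localized long-term error*

$$B_T(w)=\frac1T\sum_{t=1}^Tw(X_t)(L_t-\alpha)\tag{2}$$

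small for $w\in\mathcal G$. This says little about a subpopulation whose indicator is far from every function of moderate norm.

To account for all subpopulations, let $R_t(v)$ be the expected loss of $C(X_t,v)$ given the past, the input $X_t$, and the algorithm's randomization so far. For $1\le p<\infty$, define the *conditional risk error*

$$V_{p,T}=\Big(\frac1T\sum_{t=1}^T\mathbb E\,|R_t(g_t)-\alpha|^p\Big)^{1/p}.\tag{3}$$

By Hölder's inequality, every subpopulation of frequency $\pi$ has average risk within $\pi^{-1/p}V_{p,T}$ of $\alpha$. Larger values of $p$ therefore give more weight to small groups.

### 1.3 The Price of Localization

We compare the error (3) of a localized algorithm with that of ARC on the same data. Suppose that the slopes of the risk curves $R_t$ differ by a factor of at most $\chi$. For the miscoverage loss, these slopes are the conditional densities of the score. Let $1/p+1/q=1$, let $|\cdot|_p$ be the $\ell^p$ norm on $\mathbb R^2$, and define

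$$\rho_p(\chi)=\sup_{r>0}\frac{|(1,r^{1/q})|_p\;|(1,\chi r^{1/p})|_q}{1+\chi r}.\tag{4}$$

In particular,

$$\rho_1(\chi)=2,\qquad \rho_2(\chi)=\frac{1+\chi}{2\sqrt\chi},\qquad \lim_{p\to\infty}\rho_p(\chi)=1+\chi.\tag{5}$$

Section 2.3 establishes the following results.

- **L-ARC can be arbitrarily worse than ARC.** In the long run, it increases the error by a factor of at most $\rho_2(\chi)$ when $p=2$. For any other $p$, its worst-case factor with a smooth radial kernel is of order $\lambda^{-|1/2-1/p|}$.

- **The factor $\rho_p(\chi)$ is unavoidable.** Every algorithm for which (2) vanishes uniformly over data distributions incurs it, as soon as $\mathcal G$ contains a non-constant function.

- **The factor $\rho_p(\chi)$ is achievable for every kernel.** Anchored ARC (A-ARC) modifies any reference predictor, such as ARC. If the reference has error $V^0_{p,T}$, then
$$|B_T(w)|=O\big(\|w\|T^{-1/2}\big),\qquad V_{p,T}^p\le\big(\rho_p(\chi)V^0_{p,T}\big)^p+O(T^{-1/2}).$$
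The algorithm uses neither $p$ nor $\chi$, and the data need not be i.i.d.

## 2 Anchored Adaptive Risk Control

### 2.1 Setting

The following two assumptions hold throughout.

**Assumption 1 (Bounded kernel).** The kernel is continuous and positive semidefinite, with $k(x,x)\le\kappa$.

**Assumption 2 (Normalized scores and monotone loss).** Scores lie in $(0,1]$. The loss does not increase when the set is enlarged, and it satisfies $\mathcal L(\emptyset,y)=1$ and $\mathcal L(\mathcal Y,y)=0$.

Thus $R_t$ is non-increasing, equals $1$ on $(-\infty,0]$, and equals $0$ on $[1,\infty)$. The miscoverage loss and the false negative ratio both satisfy the conditions on the loss.

Before choosing $g_t$, A-ARC receives an *anchor* $\theta_t\in[0,1]$, which may depend on the past and on $X_t$. Examples are the ARC threshold clipped to $[0,1]$ and any threshold function calibrated offline. We denote by $V^0_{p,T}$ the error (3) with $\theta_t$ in place of $g_t$.

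### 2.2 A-ARC

A-ARC keeps the excess loss $L_t-\alpha$ uncorrelated with the functions in $\mathcal G$, and also with functions of its own *shift* $u_t=g_t-\theta_t$. The second requirement limits the harm. It prevents the algorithm from shifting thresholds that were already adequate in order to offset an error elsewhere.

For $\tau\in I_t=[-1-\theta_t,\,2-\theta_t]$, set

$$z(\tau)=\max\{-1,\min\{\tau,1\}\},\qquad u(\tau)=\tau-z(\tau).$$

As $\tau$ runs through $I_t$, the threshold $\theta_t+u(\tau)$ moves from $0$ to $1$, pausing at the anchor while $|\tau|\le1$. Whenever $u(\tau)\ne0$, we have $z(\tau)=\operatorname{sgn}u(\tau)$. Define a continuous kernel on shifts $u,u'\in[-1,1]$ by

$$\omega(u,u')=\frac{1}{1-\log\min\{|u|,|u'|\}}\quad\text{if }uu'>0,\qquad \omega(u,u')=0\quad\text{otherwise}.$$

At time $t$, A-ARC forms the continuous function

$$W_t(\tau)=\sum_{i<t}(L_i-\alpha)\Big[k(X_i,X_t)+1+g_i\big(\theta_t+u(\tau)\big)+z_iz(\tau)+\omega\big(u_i,u(\tau)\big)\Big]\tag{6}$$

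and selects $\tau_t$ as follows.

1. If $W_t$ has a zero in $I_t$, take the zero closest to the origin, preferring the positive one in a tie.
2. Otherwise, take the right endpoint of $I_t$ if $W_t$ is positive, and the left endpoint if it is negative.

It then sets $z_t=z(\tau_t)$, $u_t=u(\tau_t)$, and $g_t=\theta_t+u_t$.

This root-finding rule is the defensive forecasting method of Vovk et al. (2005) and Vovk (2007). The last two terms in (6) are specific to the present problem. Given the anchor, the algorithm needs only loss feedback and has no step size or regularization parameter.

### 2.3 Theoretical Guarantees

**Assumption 3 (Comparable slopes).** There are constants $0<m<1<M$ such that, almost surely,

$$m(v'-v)\le R_t(v)-R_t(v')\le M(v'-v)\qquad\text{for }0\le v\le v'\le1.$$

We write $\chi=M/m$ and $\rho_p=\rho_p(\chi)$.

The upper bounds below hold for general losses. The lower bounds hold already for the miscoverage loss with $\mathcal Y=(0,1]$ and $s(x,y)=y$. For this instance, $\mathcal P$ denotes the class of distributions $P_{XY}$ whose i.i.d. samples satisfy Assumption 3.

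#### 2.3.1 Conditional Risk of L-ARC

For i.i.d. data, $R_t(v)=R(X_t,v)$ for a fixed function $R$. Suppose that $R(x,\cdot)$ is continuous. The long-run behavior of L-ARC is then described by the equations

$$e(x)=R(x,f(x)+c)-\alpha,\qquad \mathbb E[e(X)]=0,\qquad \lambda f=\mathbb E[e(X)k(X,\cdot)].\tag{7}$$

Lemma 3 in Appendix B shows that they determine a unique error profile $e^\lambda$, and that $V_{p,T}\to\|e^\lambda\|_p$, where the norm is that of $L^p(P_X)$. The time-averaged threshold function has the same limiting profile. Let $e^{\rm ARC}$ be the profile for $k=0$.

**Theorem 1.** *For i.i.d. data satisfying Assumption 3, every $\lambda>0$ and every $1\le p<\infty$,*

$$\|e^\lambda\|_2\le\rho_2\|e^{\rm ARC}\|_2,\qquad \|e^\lambda\|_p\le\Big[1+\chi\Big(\frac{4\kappa m}{\lambda}\Big)^{|\frac12-\frac1p|}\Big]\|e^{\rm ARC}\|_p.\tag{8}$$

*Conversely, let $p\neq2$ and $k(x,x')=\tilde k(\|x-x'\|)$, where $\tilde k$ is non-constant and its even extension is $C^2$. There is $c_0>0$ such that, for every sufficiently small $\lambda$, some distribution in $\mathcal P$ satisfies*

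$$\|e^\lambda\|_p\ge c_0\,\lambda^{-|\frac12-\frac1p|}\,\|e^{\rm ARC}\|_p>0.\tag{9}$$

*Proof.* See Appendix B. ∎

The lower bound covers the radial basis function (RBF) and Cauchy kernels. By (7), the limiting localized error is $\mathbb E[w(X)e^\lambda(X)]=\lambda\langle f,f_w\rangle_{\mathcal H}$. Making it vanish calls for $\lambda\to0$, which is the regime in which the factor in (9) diverges.

#### 2.3.2 A Lower Bound for Every Localized Algorithm

**Theorem 2.** *Suppose that $\mathcal G$ contains a non-constant function. Consider any algorithm for selecting thresholds, possibly randomized and with access to past labels, such that*

$$\sup_{P\in\mathcal P}|\mathbb E_PB_T(w)|\to0\qquad\text{for each }w\in\mathcal G.\tag{10}$$

*Then, for every $1\le p<\infty$ and $0\le\rho<\rho_p$,*

$$\liminf_{T\to\infty}\ \sup_{P\in\mathcal P}\big(V_{p,T}-\rho\,V^{\rm ARC}_{p,T}\big)>0.$$

*Proof.* See Appendix C. ∎

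Any vanishing worst-case bound on $|B_T(w)|$ implies (10). Taking $r=1/\chi$ in (4) gives $\rho_p\ge\chi^{1-1/p}/2$. Hence, without a restriction on the slopes, a finite factor is possible only for $p=1$.

#### 2.3.3 Long-Term and Conditional Risk Control of A-ARC

Put $\epsilon_T=\sqrt{(\kappa+4)/T}$.

**Theorem 3.** *For every sequence of data and anchors, every $T$ and every $w\in\mathcal G$, A-ARC satisfies*

$$|B_T(w)|\le\|w\|\,\epsilon_T,\qquad \frac1T\sum_{t=1}^T\big(w(X_t)-g_t\big)(L_t-\alpha)\le\sqrt{1+\|w\|^2}\,\epsilon_T.\tag{11}$$

**Theorem 4.** *For every data process, every anchor and every $T$, A-ARC satisfies*

$$V_{1,T}\le2V^0_{1,T}+\epsilon_T.\tag{12}$$

*Under Assumption 3, it also satisfies, for all $1<p<\infty$,*

$$V_{p,T}^p\le\big(\rho_pV^0_{p,T}\big)^p+(2\rho_p)^p\sqrt{p+\frac1{2(p-1)}}\;\epsilon_T.\tag{13}$$

*If, in addition, the data are i.i.d. and $g^\circ$ is defined by $R(x,g^\circ(x))=\alpha$, then*

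$$V_{2,T}\le\inf_{w\in\mathcal G}\Big\{M\|g^\circ-w\|_2+(1+\|w\|^2)^{1/4}\sqrt{M\epsilon_T}\Big\}.\tag{14}$$

*Proofs.* See Appendix D. ∎

With ARC as the anchor, Theorems 2–4 identify $\rho_p(\chi)$ as the exact price of localization. The lower bound uses only two regions of the input space. Localizing with respect to an entire RKHS therefore costs no more than localizing with respect to two groups.

A-ARC also keeps the benefits of localization. For the miscoverage loss, the second inequality in (11) bounds the average pinball regret against every $w\in\mathcal G$. By (14), the conditional risk error tends to zero whenever $\mathcal G$ is dense in $L^2(P_X)$. This convergence is not uniform over distributions, whereas (12) and (13) hold uniformly at every horizon.

Since (13) holds for all $p$ at once, it also limits the largest errors. Suppose that $|R_t(\theta_t)-\alpha|\le v$ for all $t$, and fix $\delta>0$. Markov's inequality with arbitrarily large $p$, together with $\rho_p\le1+\chi$, shows that the expected fraction of rounds with $|R_t(g_t)-\alpha|>(1+\chi)v+\delta$ tends to zero.

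## 3 Numerical Example

We now verify the example of Section 1 by solving (7). Take the miscoverage loss with $\alpha=0.1$, together with the defaults $k(x,x')=\exp(-|x-x'|^2)$ and $\lambda=10^{-4}$ of Zecchin and Simeone (2024).

The input takes the four values in the table below. At both inner points, the score is uniform on $[0.4982,0.5002]$. At the outer points, it is uniform on $(3/4,1]$ with probability $0.08$ on the left and $0.12$ on the right, and uniform on $(0,1/4]$ otherwise.

For ARC, the constant $c=1/2$ solves (7). For L-ARC, take $c=1/2$ and

$$f=10\,[k(0.2,\cdot)-k(-0.2,\cdot)]-810\,[k(0.002,\cdot)-k(-0.002,\cdot)].$$

| Input $x$ | $-0.2$ | $-0.002$ | $0.002$ | $0.2$ |
|---|---|---|---|---|
| Probability | 0.05 | 0.09 | 0.81 | 0.05 |
| ARC miscoverage | 0.08 | 0.10 | 0.10 | 0.12 |
| L-ARC threshold $f(x)+c$ | 0.2666 | 0.4976 | 0.5024 | 0.7334 |
| L-ARC miscoverage | 0.08 | 1 | 0 | 0.12 |

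The last row has mean $0.1$. Its deviations from $0.1$, multiplied by the probabilities and divided by $\lambda$, are $(-10,810,-810,10)$. These are the coefficients of $f$, so (7) holds.

The error $V_{1,T}$ thus tends to $0.002$ for ARC and to $0.164$ for L-ARC, an increase by a factor of 82. The outer groups induce a slope in the threshold function, and this slope separates two inner groups with identical score distributions. The example does not satisfy Assumption 3, but (12) applies. A-ARC anchored to ARC therefore has limiting error at most $0.004$.

## 4 Related Work

The closest work is that of Zecchin and Simeone (2024), who interpret (1) as stochastic gradient descent and use the resulting optimality conditions (7). Their weighted guarantees follow the offline formulation of Gibbs et al. (2023). Online group-conditional coverage is studied by Bastani et al. (2022), Ramalingam et al. (2025), Angelopoulos et al. (2025) and Bharti et al. (2026). Lai and Raskutti (2026) localize the calibration distribution instead. Gui et al. (2026) study the cost of enforcing long-run coverage. We are not aware of earlier work that determines the factor by which a localized guarantee must increase the conditional risk error.

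The rate $T^{-1/2}$ for RKHS weights is known, and the proof of Theorem 3 is the standard defensive forecasting argument. See Vovk (2007) and, for quantiles, Dwork et al. (2024) and Perdomo and Recht (2025). Correcting a given forecaster without worsening its Brier score is the theme of Foster and Hart (2023). The analogous guarantee for the pinball loss, combined with the usual quadratic comparison of excess pinball loss and quantile error (Steinwart and Christmann, 2011), gives the factor $\sqrt\chi$ for $p=2$. Theorem 4 improves this to the optimal value $(\sqrt\chi+1/\sqrt\chi)/2$ and covers every other $p$.

Several ingredients have classical counterparts. At $\chi=1$, formula (4) is the sharp constant for centering in $L^p$ (Franchetti, 1990; Móri, 2009), and $\rho_2(\chi)^2$ is the Kantorovich constant. The sign test behind (12) resembles the Scheffé tests of density estimation, where a factor of two also arises (Bousquet et al., 2019). The example behind (9) adapts the leverage effect in quantile regression (He et al., 1990). Appendix C hides subpopulations by a collision argument of the kind used by Barber et al. (2021).

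## 5 Conclusion and Limitations

Localized guarantees can increase the conditional risk error of ARC, and the smallest achievable worst-case factor is $\rho_p(\chi)$. With smooth kernels and small regularization, L-ARC stays within this factor only for $p=2$. A-ARC attains it for every $p$ and every kernel.

Theorem 1 concerns the limit $T\to\infty$ at fixed $\lambda$. The guarantees for A-ARC concern the sets produced online, and we do not claim that the additive term in (13) is optimal. Like L-ARC, A-ARC stores all past inputs. Finally, running ARC as the anchor requires the loss of ARC's own set, which is available when labels are observed. An anchor calibrated offline needs no such feedback.

## Appendix A: Two Inequalities for the Constant $\rho_p$

Consider a population of two types, with probabilities $b$ and $1-b$, where $0<b<1$. View vectors in $\mathbb R^2$ as random variables on this population. Suppose that the types have errors $\xi\in\mathbb R^2$ and slopes $\sigma\in[m,M]^2$. The common threshold shift that removes the mean error leaves the errors

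$$\xi^\sharp=\xi-\sigma\,\frac{\mathbb E\xi}{\mathbb E\sigma}.$$

**Lemma 1.** *For $1\le p<\infty$, the supremum of $\|\xi^\sharp\|_p/\|\xi\|_p$ over $b$, $\sigma$ and $\xi\ne0$ equals $\rho_p$. Moreover, $1\le\rho_p\le1+\chi$, and (5) holds.*

*Proof.* Direct computation gives

$$\xi^\sharp=\frac{\sigma_2\xi_1-\sigma_1\xi_2}{\mathbb E\sigma}\,(1-b,\,-b),\qquad \|(1-b,-b)\|_p=(b(1-b))^{1/p}\,\big|\big((1-b)^{1/q},b^{1/q}\big)\big|_p.$$

By duality, the maximum of $|\sigma_2\xi_1-\sigma_1\xi_2|$ over $\|\xi\|_p=1$ is $|(\sigma_2b^{-1/p},\sigma_1(1-b)^{-1/p})|_q$. With $r=b/(1-b)$, the maximal ratio for given $b$ and $\sigma$ is therefore

$$\frac{|(1,r^{1/q})|_p\;|(\sigma_2,\sigma_1r^{1/p})|_q}{\sigma_2+\sigma_1r}.$$

As a function of $\sigma$, this is a norm divided by a positive linear function. It is scale-invariant and quasi-convex, so its maximum is attained at $(M,m)$ or $(m,M)$. Exchanging the two types maps one case to the other, and (4) follows.

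Hölder's inequality in (4) gives $\rho_p\ge1$. The bound $\|\sigma\,\mathbb E\xi/\mathbb E\sigma\|_p\le\chi\|\xi\|_p$ gives $\rho_p\le1+\chi$.

For $p=1$, the ratio in (4) is $2\max\{1,\chi r\}/(1+\chi r)$, with supremum $2$. For $p=2$, its square is $1+(\chi-1)^2r/(1+\chi r)^2$, which is largest at $r=1/\chi$. For fixed $r<1$, it tends to $(1+\chi)/(1+\chi r)$ as $p\to\infty$, and $r$ can be arbitrarily small. This proves (5). ∎

The next lemma turns the two-point bound into a pointwise one. Write $\zeta_p(u)=\operatorname{sgn}(u)|u|^{p-1}$.

**Lemma 2.** *For $1<p<\infty$, there is $\gamma\in(0,(2\rho_p)^p]$ such that*

$$|e|^p+\gamma\,\zeta_p(u)\,e\le\rho_p^p\,|e+\sigma u|^p\qquad\text{for all }e,u\in\mathbb R,\ \sigma\in[m,M].\tag{15}$$

*Proof.* The case $u=0$ follows from $\rho_p\ge1$. Otherwise, divide by $|u|^p$ and replace $e$ by $e/u$ to reduce to $u=1$. With $F(e,\sigma)=|e|^p-\rho_p^p|e+\sigma|^p$, we must show that $F(e,\sigma)+\gamma e\le0$.

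Let $e_1>0>e_2$ and $\sigma_1,\sigma_2\in[m,M]$. For $b=|e_2|/(e_1+|e_2|)$, the vector $(e_1,e_2)$ has mean zero. It therefore equals $\xi^\sharp$ for $\xi=(e_1+\sigma_1,e_2+\sigma_2)$. Lemma 1 gives $bF(e_1,\sigma_1)+(1-b)F(e_2,\sigma_2)\le0$, that is,

$$\frac{F(e_2,\sigma_2)}{|e_2|}\le-\frac{F(e_1,\sigma_1)}{e_1}.$$

Let $\gamma$ be the supremum of the left side over $e_2$ and $\sigma_2$. Then $F(e,\sigma)+\gamma e\le0$ for both signs of $e$, and the case $e=0$ is immediate. Finally,

$$0<\frac{F(-m,m)}m\le\gamma\le-\frac{F(m,m)}m\le(2\rho_p)^pm^{p-1}\le(2\rho_p)^p.\qquad∎$$

## Appendix B: Proof of Theorem 1

We first identify the limit of L-ARC. Only continuity of the risk is needed, so the result also applies to Section 3.

**Lemma 3.** *Let the data be i.i.d., with $R(x,\cdot)$ continuous. Then (7) has a solution, and all solutions have the same profile $e^\lambda$, $P_X$-almost surely. For an independent test input $X$,*

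$$\frac1T\sum_{t=1}^T\mathbb E\big|R(X,f_t(X)+c_t)-\alpha-e^\lambda(X)\big|\to0.\tag{16}$$

*Consequently, $V_{p,T}\to\|e^\lambda\|_p$. The error profile of the time-averaged threshold function also converges to $e^\lambda$ in mean.*

*Proof.* On $\mathcal H\times\mathbb R$, define

$$\Phi(f,c)=\mathbb E\int_0^{f(X)+c}\big(\alpha-R(X,v)\big)\,dv+\frac\lambda2\|f\|_{\mathcal H}^2.$$

The integral is at least $\min\{\alpha,1-\alpha\}|f(X)+c|-1$. Hence $\Phi$ is coercive, as well as convex and continuous, and it has a minimizer $(f^*,c^*)$. Its minimizers are exactly the solutions of (7). Convexity of the first term gives

$$\Phi(f,c)-\min\Phi\ge\frac\lambda2\|f-f^*\|^2_{\mathcal H},\tag{17}$$

so $f^*$ is unique. Two minimizing values of $c$ give pointwise ordered profiles with mean zero, and these must coincide almost surely.

By induction on (1), $\|f_t\|_{\mathcal H}\le\sqrt\kappa/\lambda$, and so $\|f_t\|_\infty\le\kappa/\lambda$. The constant $c_t$ decreases when it exceeds $1+\kappa/\lambda$ and increases when it is below $-\kappa/\lambda$. Thus $|c_t|\le K:=1+\kappa/\lambda+\eta_1$.

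Update (1) is a stochastic gradient step for $\Phi$, with squared gradient norm at most $4\kappa+1$. Let $\Delta_t$ be the expected squared distance from $(f_t,c_t)$ to $(f^*,c^*)$. Expanding $\Delta_{t+1}$ and using convexity gives

$$2\,\mathbb E[\Phi(f_t,c_t)-\min\Phi]\le\frac{\Delta_t-\Delta_{t+1}}{\eta_t}+(4\kappa+1)\eta_t.$$

Since $\Delta_t$ is bounded, the sum of the right side over $t\le T$ is $O(\sqrt T)$.

For each $\varepsilon>0$, there is $\delta>0$ such that every $(f,c)$ with $|c|\le K$ and $\Phi(f,c)\le\min\Phi+\delta$ has a profile within $\varepsilon$ of $e^\lambda$ in $L^1(P_X)$. Indeed, by (17), any minimizing sequence with $|c|\le K$ has a subsequence converging to a minimizer. Along this subsequence, the profiles converge by dominated convergence.

Markov's inequality now gives (16). By convexity of $\Phi$, the same argument applies to the averaged iterate. Finally, $V_{p,T}\to\|e^\lambda\|_p$ because $X_t$ is independent of $(f_t,c_t)$ and $|\cdot|^p$ is Lipschitz on $[-1,1]$. ∎

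**Upper bounds.** Let $\theta^*\in(0,1)$ solve (7) for ARC. Put $g^*=f^*+c^*$, and let $u$ be the difference between $g^*$ clipped to $[0,1]$ and $\theta^*$. By Assumption 3,

$$e^{\rm ARC}=e^\lambda+\sigma u$$

for a function $\sigma$ with values in $[m,M]$. We have $e^\lambda<0$ where $g^*>1$, and $e^\lambda>0$ where $g^*<0$. Hence $e^\lambda u\ge e^\lambda(g^*-\theta^*)$, and (7) gives

$$\mathbb E[e^\lambda u]\ge\mathbb E[e^\lambda f^*]=\lambda\|f^*\|^2_{\mathcal H}\ge0.\tag{18}$$

Taking expectations in (15) with $p=2$ proves the first inequality in (8).

For the second inequality, we may assume that $u$ is not almost surely zero. Put $D^2=\lambda\|f^*\|_{\mathcal H}^2+m\|u\|_2^2$. By (18),

$$D^2\le\mathbb E[e^\lambda u]+\mathbb E[\sigma u^2]=\mathbb E[e^{\rm ARC}u]\le\|e^{\rm ARC}\|_p\|u\|_q.\tag{19}$$

Both profiles have mean zero, so $\mathbb E[\sigma u]=0$. It follows that $g^*-\theta^*$ takes a non-negative value and a non-positive value. Therefore $\|u\|_\infty\le2\sqrt\kappa\|f^*\|_{\mathcal H}$, and

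$$\|u\|_2\le\frac D{\sqrt m},\qquad \|u\|_\infty\le\Big(\frac{4\kappa m}\lambda\Big)^{1/2}\frac D{\sqrt m}.$$

One of $p$ and $q$ is at most $2$, and the corresponding norm of $u$ is at most $\|u\|_2$. For the other, call it $r$, use $\|u\|_r\le\|u\|_2^{2/r}\|u\|_\infty^{1-2/r}$. This gives

$$\|u\|_p\|u\|_q\le\frac{D^2}m\Big(\frac{4\kappa m}\lambda\Big)^{|\frac12-\frac1p|}.$$

Substitute (19), cancel $\|u\|_q$, and use $\|e^\lambda\|_p\le\|e^{\rm ARC}\|_p+M\|u\|_p$ to complete the proof of (8).

**A family of risk curves.** Set $\theta^*=1-\alpha$. For $|\xi|\le\delta$ and $\sigma\in[m,M]$, define

$$R_{\xi,\sigma}(\theta^*+u)=\alpha+\xi-\sigma u\qquad\text{for }|u|\le\delta,\tag{20}$$

and extend this function linearly on each side to $R_{\xi,\sigma}(0)=1$ and $R_{\xi,\sigma}(1)=0$. As $\delta\to0$, the two outer slopes tend to $-1$, uniformly in $\xi$ and $\sigma$. Since $m<1<M$, we can fix $\delta>0$ so that all these curves satisfy Assumption 3. Each curve is the survival function of a score in $(0,1]$, and hence a miscoverage risk curve.

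**Lower bound.** Choose $a>0$ with $\tilde k'(a)\ne0$. On a line through the origin, give probability $(1-\lambda)/2$ to each of $\pm\sqrt\lambda$, and probability $\lambda/2$ to each of $\pm a$. Represent an odd function $e$ on these four points by

$$[e]=\big(\sqrt{1-\lambda}\;e(\sqrt\lambda),\ \sqrt\lambda\;e(a)\big).$$

The operator $e\mapsto\lambda^{-1}\mathbb E[e(X)k(X,\cdot)]$ preserves oddness. With $G(x,y)=\frac12[\tilde k(|x-y|)-\tilde k(x+y)]$, its matrix in these coordinates is

$$N_\lambda=\begin{pmatrix}\frac{1-\lambda}\lambda G(\sqrt\lambda,\sqrt\lambda)&\sqrt{\frac{1-\lambda}\lambda}\,G(\sqrt\lambda,a)\\ \sqrt{\frac{1-\lambda}\lambda}\,G(\sqrt\lambda,a)&G(a,a)\end{pmatrix}\ \xrightarrow{\ \lambda\to0\ }\ \begin{pmatrix}-\tilde k''(0)&-\tilde k'(a)\\-\tilde k'(a)&G(a,a)\end{pmatrix}.$$

These matrices are positive semidefinite. Hence, for small $\lambda$, the off-diagonal entry of $(I+N_\lambda)^{-1}$ has absolute value at least some $c_1>0$.

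Let $\xi$ be a small odd function, and give the input $x$ the risk curve $R_{\xi(x),1}$. Then $e^{\rm ARC}=\xi$. Define the odd function $e$ by $[e]=(I+N_\lambda)^{-1}[\xi]$, and put $f=\lambda^{-1}\mathbb E[e(X)k(X,\cdot)]$. On the four points, $f=\xi-e$. If $\xi$ is small enough, then $|f|\le\delta$ there, and (20) shows that $(f,\theta^*)$ solves (7) with profile $e$. Thus $e^\lambda=e$. It remains to choose $\xi$, with a sufficiently small amplitude $\varepsilon>0$.

- For $p>2$, take $\xi(\sqrt\lambda)=\varepsilon$ and $\xi(a)=0$. Then $\|\xi\|_p\le\varepsilon$, while $\|e\|_p\ge\lambda^{1/p}|e(a)|\ge c_1\sqrt{1-\lambda}\,\lambda^{1/p-1/2}\varepsilon$.
- For $p<2$, take $\xi(\sqrt\lambda)=0$ and $\xi(a)=\varepsilon$. Then $\|\xi\|_p=\lambda^{1/p}\varepsilon$, while $\|e\|_p\ge c_1(1-\lambda)^{1/p}\lambda^{1/2}\varepsilon$.

Both cases give (9). ∎

**Remark.** Unregularized linear quantile regression also has an unbounded factor for $p\ne2$. On the same four points, its population profile is obtained by replacing $(I+N_\lambda)^{-1}$ with the projection orthogonal to $(\sqrt{1-\lambda},a)$. The off-diagonal entry of this projection tends to $-a/(1+a^2)\neq0$.

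## Appendix C: Proof of Theorem 2

We place the two types of Lemma 1 in two regions, with errors of opposite signs. The algorithm will have to remove the mean error in each region without being able to distinguish the types.

By Lemma 1, choose $b$, $\sigma$ and $\xi$ such that $\|\xi^\sharp\|_p>\rho\|\xi\|_p$. An input in region $\iota\in\{-1,1\}$ with type $j\in\{1,2\}$ is given the risk curve $R_{\iota\varepsilon\xi_j,\sigma_j}$ of (20), where $\varepsilon>0$ is small.

**Step 1: a bound for a single threshold.** For the threshold $v=\theta^*+\iota u$ in region $\iota$, define the signed errors, their mean and their $p$-th moment by

$$d_j=\iota\big(R_{\iota\varepsilon\xi_j,\sigma_j}(v)-\alpha\big),\qquad \mu=\mathbb Ed,\qquad A=\mathbb E|d|^p.$$

Here expectations are over the type. Put $\beta=p\varepsilon^{p-1}\mathbb E[\sigma\zeta_p(\xi^\sharp)]/\mathbb E\sigma$. We claim that, for small enough $\varepsilon$,

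$$A\ge\varepsilon^p\|\xi^\sharp\|_p^p+\beta\mu\qquad\text{for all }\iota\text{ and }v.\tag{21}$$

If $|u|\le\delta$, then $d=\varepsilon\xi-\sigma u=\varepsilon\xi^\sharp+\sigma\mu/\mathbb E\sigma$. In this case, (21) follows from the convexity of $|\cdot|^p$.

If $|u|>\delta$ and $\varepsilon\max_j|\xi_j|\le m\delta/2$, then $d_1$ and $d_2$ have the same sign and absolute values at least $m\delta/2$. Hence $|\mu|\ge m\delta/2$, and Jensen's inequality gives

$$A-\beta\mu\ge\big[(m\delta/2)^{p-1}-|\beta|\big]\,|\mu|.$$

For $p>1$, we have $\beta\to0$ as $\varepsilon\to0$. For $p=1$, the number $\beta$ does not depend on $\varepsilon$, and $|\beta|<1$ because the two coordinates of $\xi^\sharp$ have opposite signs. In both cases, the right side stays above a positive constant as $\varepsilon\to0$. This proves (21), and we fix such an $\varepsilon$.

**Step 2: hiding the types.** Choose $\nu\in(0,1)$ so small that

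$$\Gamma:=\varepsilon^p\big(\|\xi^\sharp\|_p^p-\rho^p\|\xi\|_p^p\big)-|\beta|\nu>0.$$

The space $\mathcal G$ contains the constants and a non-constant continuous function. There are therefore $w\in\mathcal G$ and disjoint non-empty open sets $U_{-1},U_1$ such that $|w-\iota|\le\nu$ on $U_\iota$.

Given $T$, choose $T^3$ points in each of these sets, and let $P_X$ be uniform on all the chosen points. Assign each point an independent type, equal to $1$ with probability $b$. This defines a random distribution $P\in\mathcal P$.

Let $\iota_t$ and $J_t$ be the region and type of $X_t$. Compare this experiment, averaged over $P$, with an auxiliary experiment in which $J_t$ is drawn afresh in every round. Given that $X_1,\dots,X_T$ are distinct, the variables $(X_t,J_t,Y_t)_{t\le T}$ have the same law in both experiments. Their total variation distance is therefore at most the collision probability, which is at most $1/T$.

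In both experiments, write

$$e_t=R_{\iota_t\varepsilon\xi_{J_t},\sigma_{J_t}}(g_t)-\alpha,$$

and let $e_t^0$ be the same quantity for ARC. Denote expectation in the auxiliary experiment by $\mathbb E'$.

**Step 3: comparison with ARC.** Let $\mu_t$ and $A_t$ be the quantities of Step 1 for $(\iota_t,g_t)$. In the auxiliary experiment, $J_t$ is independent of $(X_t,g_t)$. Thus

$$\mathbb E'[\iota_t(L_t-\alpha)]=\mathbb E'\mu_t,\qquad \mathbb E'|e_t|^p=\mathbb E'A_t.$$

Condition (10) and the total variation bound give $\mathbb E'B_T(w)\to0$. Since $|w(X_t)-\iota_t|\le\nu$, we obtain $|T^{-1}\sum_t\mathbb E'\mu_t|\le\nu+o(1)$. By (21),

$$\frac1T\sum_{t=1}^T\mathbb E'|e_t|^p\ge\varepsilon^p\|\xi^\sharp\|_p^p-|\beta|\nu-o(1).$$

The errors of ARC depend only on the i.i.d. sequence $(\iota_t,J_t,Y_t)$, whose law does not depend on $T$. The mean risk at $\theta^*$ is $\alpha$. Lemma 3, applied with $k=0$ and input $(\iota_t,J_t)$, therefore gives

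$$\frac1T\sum_{t=1}^T\mathbb E'|e_t^0|^p\to\varepsilon^p\|\xi\|_p^p.$$

Returning to the original experiment, the average over $P$ of $V_{p,T}^p-(\rho V_{p,T}^{\rm ARC})^p$ is at least $\Gamma-o(1)$. Some $P\in\mathcal P$ attains at least this value. Since $x^p-y^p\le p(x-y)$ for $0\le y\le x\le1$, the limit inferior in the theorem is at least $\Gamma/p$. ∎

## Appendix D: Proofs of Theorems 3 and 4

Let $\mathcal U$ be the $L^2$ space on $[-1,1]$ for the measure

$$\frac{dv}{|v|\,(1-\log|v|)^2}.$$

Let $\psi(u)\in\mathcal U$ be $\operatorname{sgn}(u)$ times the indicator of the interval between $0$ and $u$. This interval has measure $1/(1-\log|u|)$. Consequently, $\langle\psi(u),\psi(u')\rangle=\omega(u,u')$ and $\|\psi(u)\|\le1$.

For $p>1$, define $h_p(v)=(p-1)|v|^{p-1}(1-\log|v|)^2$. Then

$$\langle h_p,\psi(u)\rangle=\zeta_p(u),\qquad \|h_p\|^2=2(p-1)^2\int_0^\infty(1+y)^2\exp(-2(p-1)y)\,dy=p+\frac1{2(p-1)}.\tag{22}$$

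In the Hilbert space $\mathcal H\oplus\mathbb R^3\oplus\mathcal U$, put

$$\Psi_t=\big(k(X_t,\cdot),\,1,\,g_t,\,z_t,\,\psi(u_t)\big),\qquad S_t=\sum_{i\le t}(L_i-\alpha)\Psi_i.$$

We have $\|\Psi_t\|^2\le\kappa+4$ and $W_t(\tau_t)=\langle S_{t-1},\Psi_t\rangle$.

The selection rule ensures that $(L_t-\alpha)W_t(\tau_t)\le0$. Indeed, if $W_t(\tau_t)>0$, then $g_t=1$ and $L_t=0$. If $W_t(\tau_t)<0$, then $g_t=0$ and $L_t=1$. It follows that $\|S_t\|^2\le\|S_{t-1}\|^2+\kappa+4$, and hence

$$\|S_T\|\le T\epsilon_T\qquad\text{on every sequence}.\tag{23}$$

**Proof of (11).** Take the inner product of $S_T$ with $(f_w,c_w,0,0,0)$ and with $(f_w,c_w,-1,0,0)$, and apply (23). ∎

For Theorem 4, write $e_t=R_t(g_t)-\alpha$ and $e_t^0=R_t(\theta_t)-\alpha$. Every bounded variable $Z_t$ that is determined when $g_t$ is chosen satisfies

$$\mathbb E[Z_te_t]=\mathbb E[Z_t(L_t-\alpha)].\tag{24}$$

**Proof of (12).** We claim that $|e_t|+z_te_t\le2|e_t^0|$.

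- If $u_t=0$, then $e_t=e_t^0$ and $|z_t|\le1$.
- If $u_t>0$, then $z_t=1$ and $e_t\le e_t^0$. The left side equals $2\max\{e_t,0\}\le2|e_t^0|$.
- If $u_t<0$, then $z_t=-1$ and $e_t\ge e_t^0$. The left side equals $2\max\{-e_t,0\}\le2|e_t^0|$.

By (23) and (24), $|T^{-1}\sum_t\mathbb E[z_te_t]|\le\epsilon_T$. Taking expectations in the claim and averaging over $t$ proves (12).

**Proof of (13).** By Assumption 3, $e_t^0=e_t+\sigma_tu_t$ for some $\sigma_t\in[m,M]$. Lemma 2 and (24) give

$$V_{p,T}^p\le\big(\rho_pV_{p,T}^0\big)^p-\gamma\,\mathbb E\Big[\frac1T\sum_{t=1}^T\zeta_p(u_t)(L_t-\alpha)\Big].$$

By (22), the average inside the expectation is $T^{-1}\langle S_T,(0,0,0,0,h_p)\rangle$. By (23), its absolute value is at most $\|h_p\|\epsilon_T$. Since $0<\gamma\le(2\rho_p)^p$, inequality (13) follows.

**Proof of (14).** By Assumption 3, $e_t=\sigma_t'(g^\circ(X_t)-g_t)$ for some $\sigma_t'\in[m,M]$. For any $w\in\mathcal G$, therefore,

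$$e_t^2\le Me_t\big(g^\circ(X_t)-w(X_t)\big)+Me_t\big(w(X_t)-g_t\big).$$

Take expectations and average over $t$. Apply the Cauchy–Schwarz inequality to the first term, and (24) and (11) to the second. This yields

$$V_{2,T}^2\le M\|g^\circ-w\|_2\,V_{2,T}+M\sqrt{1+\|w\|^2}\,\epsilon_T.$$

For non-negative numbers, $x^2\le ax+b$ implies $x\le a+\sqrt b$, which proves (14). ∎
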